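\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\numberwithin{equation}{section}

\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cD{{\mathcal D}}
\def\cM{{\mathcal M}}
\def\cR{{\mathcal R}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\U{\mathbb{U}}
\def\Z{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ent}{\mathrm{Ent}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}

\title{Sharp Thresholds for Stationary Uniqueness in Mean-Field Games\\ with Pair Interactions via the Poisson Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
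\noindent
We study how far H\"ofer's uniqueness criterion for stationary equilibria of discounted mean-field games (MFGs) can be improved for smooth, even pair interactions on the torus. We prove that the uniform distribution is the only stationary equilibrium, and hence attracts all equilibria, if weighted partial sums of the negative Fourier coefficients of the kernel stay below a sequence of thresholds. Examples show that, for every discount rate and noise level, the first threshold is optimal, the second is optimal given the first, and the others are optimal up to a universal factor. For the Kuramoto MFG with a second harmonic, this gives in closed form the largest strength of that harmonic for which uniqueness survives up to the critical coupling. The proof writes the dissipation of the free energy along the Poisson flow as a sum of squares in the Hardy space.
\end{abstract}

\section{Introduction}

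In a mean-field game (MFG) \cite{LL,HMC} without monotonicity, several stationary equilibria may coexist. For discounted potential MFGs on the torus, H\"ofer \cite{Hofer} showed that all equilibria converge as soon as there is only one. He also proposed a way to verify this hypothesis: differentiate a free energy along a test flow. With the heat flow, he obtained the exact threshold of the Kuramoto MFG, whose interaction has a single Fourier mode. When several modes are attractive they reinforce each other, and non-uniform equilibria can appear while the uniform one is still linearly stable. This paper locates the point at which this starts to happen.

Fix $\rho,\nu>0$ and a smooth even kernel on $\T^d=(\R/2\pi\Z)^d$,
$$
\psi(x)=c_0+\frac12\sum_{k\in\Z^d\setminus\{0\}}c_k\cos(k\cdot x),\qquad c_k=c_{-k}.
$$
Facing a flow of probability measures $(\mu_t)_{t\ge0}$, a player controls $\dd X_t=\alpha_t\,\dd t+\sqrt{2\nu}\,\dd B_t$, where $X_0\sim\mu_0$ and $B$ is a Brownian motion, so as to minimize
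$$
\E\int_0^\infty e^{-\rho t}\Big(\frac12|\alpha_t|^2+f(X_t,\mu_t)\Big)\dd t,\qquad f(x,\mu):=2\int_{\T^d}\psi(x-y)\,\mu(\dd y).
$$
The flow is an \emph{equilibrium} if it is the flow of laws of an optimal state process. A measure is a \emph{stationary equilibrium} if the corresponding constant flow is an equilibrium. The uniform distribution $\U$ is always one. We identify measures with their densities $m$ with respect to $\U$, and write $\hat m_k$ for the Fourier coefficients. The free energy of \cite{Hofer} is, up to an additive constant,
\begin{equation}\label{eq:Phi}
\Phi(m)=\rho\nu\,\Ent(m)+\frac{\nu^2}2I(m)+\frac12\sum_{k\ne0}c_k|\hat m_k|^2,
\end{equation}
where $\Ent(m)=\int m\log m\,\dd\U$ and $I(m)=\int|\nabla m|^2/m\,\dd\U$. Thus $\Phi(\U)=0$.

We use two results of \cite{Hofer}. First, by \cite[Lemma 2.1]{Hofer}, the stationary equilibria are exactly the positive $C^2$ densities that solve
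\begin{equation}\label{eq:EL}
\rho\nu\log m-\nu^2\Delta\log m-\frac{\nu^2}2|\nabla\log m|^2+f(\cdot,m)=\text{constant}.
\end{equation}
They are smooth by elliptic regularity. Second, by \cite[Theorem 1.1]{Hofer}, if $\U$ is the only stationary equilibrium, then every equilibrium converges weakly to $\U$ as $t\uparrow\infty$.

The heat flow criterion \cite[Proposition 3.6]{Hofer} gives uniqueness when
\begin{equation}\label{eq:heat}
\Lambda(\psi):=\sup_{m\not\equiv1}\ \frac{-1}{I(m)}\sum_{k\neq0}c_k|k|^2|\hat m_k|^2<\frac{\kappa_c}2,\qquad \kappa_c:=2\nu(\rho+\nu).
\end{equation}
The supremum is evaluated there for a single cosine. This leads to the question:
\begin{equation}\label{eq:question}
\text{How much attraction can the Fourier modes carry together before uniqueness fails?}
\end{equation}

We measure attraction by the negative parts $(c_k)_-=\max\{-c_k,0\}$. For $d=1$, set
$$
S_N(\psi):=\sum_{k=1}^Nk\,(c_k)_-,\qquad N\ge1.
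$$
For general $d$, let $Z_i:=\{k\in\Z^d: k_i\ge1,\ k_{i+1}=\dots=k_d=0\}$ and
$$
S_N(\psi):=\max_{1\le i\le d}\ \sum_{k\in Z_i,\ k_i\le N}k_i\,(c_k)_-.
$$
Our answer to \eqref{eq:question} involves a second critical constant,
\begin{equation}\label{eq:lambda-c}
\lambda_c:=\nu\,\frac{\rho^2+6\rho\nu+7\nu^2}{\rho+2\nu},
\end{equation}
and the increasing sequence of thresholds
\begin{equation}\label{eq:W}
W_1:=\frac{\kappa_c}2,\qquad W_2:=\frac{\kappa_c}2+\lambda_c,\qquad W_N:=\nu N\big(\rho+\nu N+\eps_0\nu N^2\big)\quad(N\ge3).
\end{equation}
Here $\eps_0\in(0,1/2]$ is a universal constant, fixed in Proposition \ref{prop:key}. It matters only for the growth in $N$, and replacing it by zero gives a fully explicit criterion.

\begin{Thm}[Poisson flow criterion]\label{thm:main}
Let $d\ge1$, $\rho,\nu>0$, and let $\psi$ be smooth and even. If
\begin{equation}\label{eq:criterion}
S_N(\psi)\le W_N\qquad\text{for all }N\ge1,
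\end{equation}
then $\U$ is the only stationary equilibrium, and every equilibrium converges weakly to $\U$.
\end{Thm}

The next theorem shows how little room is left. Given $d,\rho,\nu$, call a non-negative, non-decreasing sequence $(W_N')$ \emph{sufficient} if Theorem \ref{thm:main} holds with $W_N'$ in place of $W_N$.

\begin{Thm}[Optimality]\label{thm:optimal}
Let $d\geq1$ and $\rho,\nu>0$.
\begin{enumerate}[(i)]
\item Every sufficient sequence satisfies $W_N'\le\nu N(\rho+\nu N^2)$. In particular,
$$
W_1'\le W_1\qquad\text{and}\qquad W_N'\le\min\Big\{\frac1{\eps_0},\,1+\frac{\nu N^2}\rho\Big\}\,W_N\quad\text{for all }N.
$$
\item Every sufficient sequence with $W_1'=W_1$ satisfies $W_2'\le W_2$.
\item There is a universal constant $C_0$ with the following property. If $d=1$, $c_k\le0$ for all $k\ne0$, and $S_N(\psi)>C_0\log(2+\rho/\nu)\,W_N$ for some $N$, then a non-uniform stationary equilibrium exists.
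\end{enumerate}
\end{Thm}

By (iii), on the circle, \eqref{eq:criterion} determines the uniqueness threshold of every kernel with non-positive coefficients up to a factor that does not depend on the kernel. Parts (i) and (ii) give an exact result for the Kuramoto MFG of Carmona, Cormier, and Soner \cite{CCS} with an added second harmonic.

\begin{Cor}[Two harmonics]\label{cor:two}
Let $d=1$ and $\psi(x)=\kappa\sin^2(x/2)+\lambda\sin^2(x)$ with $\kappa\ge0$ and $\lambda\in\R$.
\begin{enumerate}[(i)]
\item If $\lambda\le\lambda_c$, then $\U$ is the only stationary equilibrium if and only if $\kappa\le\kappa_c$. In that case every equilibrium converges weakly to $\U$.
\item If $\lambda>\lambda_c$, then there is $\kappa_0<\kappa_c$ such that a non-uniform stationary equilibrium exists for all $\kappa>\kappa_0$.
\end{enumerate}
\end{Cor}

The second harmonic becomes linearly unstable only at $\lambda=2\nu(\rho+4\nu)>2\lambda_c$, so linearization does not detect $\lambda_c$. Neither does \eqref{eq:heat}. That criterion fails for $\kappa$ near $\kappa_c$ once $\lambda>\frac7{16}\kappa_c$, whereas $\lambda_c/\kappa_c$ ranges over $(\frac12,\frac74)$. In fact, among the test flows generated by powers of the Laplacian, only the Poisson flow $e^{-t\sqrt{-\Delta}}$ reaches $\lambda_c$ (Proposition \ref{prop:flows}). At high frequencies the gain is unbounded: for $\psi=-a\cos(Nx)$, condition \eqref{eq:heat} reads $a<\nu(\rho+\nu)$ by \cite[Corollary 3.8]{Hofer}, while \eqref{eq:criterion} allows the optimal order $\nu(\rho+\nu N^2)$. We do not determine the best values of $W_N$ for $N\ge3$. Nor do we claim that \eqref{eq:heat} implies \eqref{eq:criterion} for every kernel.

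For the Kuramoto MFG with one harmonic, the constant $\kappa_c$ was found in \cite{CCS}, subcritical uniqueness is proved in \cite{Hofer}, and uniqueness of the synchronized equilibria is studied by Cesaroni and Cirant \cite{CC} and Munoz \cite{Munoz}. Cirant and Porretta \cite{CP} treat mildly non-monotone couplings. Interactions with several modes have mostly been studied for the McKean--Vlasov equation, whose free energy is \eqref{eq:Phi} without the Fisher information. There, Chayes and Panferov \cite{ChP} and Carrillo, Gvalani, Pavliotis, and Schlichting \cite{CGPS} use resonant trial densities to produce discontinuous transitions, and our examples follow this idea. Stationary solutions of Onsager-type models on the circle are analyzed in \cite{LV,NY}.

The closest result we know of is due to Mun and Rosenzweig \cite{MR}, who also refer to their earlier work on two modes. For the McKean--Vlasov free energy on the circle, they assume the termwise bound $k(c_k)_-\le(c_1)_-$, or its analogue for kernels with a shorter period. Using the Lebedev--Milin inequality, they show that $\U$ is the only \emph{global minimizer} up to the linear stability threshold. An equilibrium of a game need not minimize $\Phi$, so we have to exclude all critical points. Our argument does so in their setting as well, for Lipschitz kernels and under a weaker, averaged condition (Proposition \ref{prop:MV}).

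Two ingredients come from complex analysis. Our bound on the entropy dissipation refines the sharp $L^4$ inequality in the Hardy space of G\'erard and Grellier \cite{GG}, applied to the outer function of modulus $\sqrt m$. The dissipation of the Fisher information turns out to be a weighted Dirichlet integral of the kind introduced by Richter \cite{Richter}. We prove what we need of both.

\vspace{1em}
{\bf Structure.} Section \ref{sec:dissipation} proves a functional inequality on the circle. Section \ref{sec:uniqueness} deduces Theorem \ref{thm:main}, constructs the examples for Theorem \ref{thm:optimal}, and examines other test flows. Section \ref{sec:applications} contains Corollary \ref{cor:two} and further applications. Two auxiliary lemmas are proved in the appendices.

\vspace{1em}
{\bf Notation.} Integrals without a specified measure are taken with respect to $\U$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ refer to $L^2(\U)$. We set $e_k(x)=e^{ik\cdot x}$ and $\hat m_k=\langle m,e_k\rangle$. On $\T$, the operators $D=-i\partial_x$ and $|D|$ multiply $e_k$ by $k$ and $|k|$. On $\T^d$, the operator $|D_i|$ multiplies $e_k$ by $|k_i|$. The Hardy space $H^2$ consists of the functions $h=\sum_{k\ge0}h_ke_k$ in $L^2(\T)$, and $T$ is the backward shift on it, $(Th)_k=h_{k+1}$. A constant is \emph{universal} if it depends on none of $d,\rho,\nu,\psi,m,N$.

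\section{Dissipation along the Poisson flow}\label{sec:dissipation}

In this section $m$ is a smooth positive probability density on $\T$ and $\ell:=\log m$. Define
$$
\cA:=\frac12\int\ell\,|D|m,\qquad \cB:=\frac12\int\Big(-\ell''-\frac12(\ell')^2\Big)|D|m,\qquad \cD(m):=\rho\cA+\nu\cB.
$$
Then $2\nu\cD(m)$ is the rate at which $\rho\nu\,\Ent+\frac{\nu^2}2I$ decreases along $e^{-t|D|}m$ at $t=0$. We will bound it from below in terms of the non-increasing sequence
$$
M_n=M_n(m):=\max_{k\ge n}|\hat m_k|^2\le1,\qquad n\ge1.
$$
All Fourier coefficients in this section decay faster than any power, which justifies the rearrangements of series below. Set $g_k:=k\hat\ell_k$ and
$$
\phi:=\exp\Big(\frac12\hat\ell_0+\sum_{k\ge1}\hat\ell_ke_k\Big),\qquad g:=\sum_{k\ge1}g_ke_k,\qquad R_n:=\Big(\int\Big|\sum_{k\ge n}g_ke_k\Big|^2m\Big)^{1/2}.
$$
The function $\phi=\sum_{k\ge0}\phi_ke_k$ is smooth, belongs to $H^2$, and satisfies
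\begin{equation}\label{eq:outer}
|\phi|^2=m,\qquad\|\phi\|=1,\qquad\phi_0=e^{\hat\ell_0/2}>0,\qquad D\phi=g\phi.
\end{equation}

\begin{Lem}[Sums of squares]\label{lem:squares}
We have
$$
\cA=\sum_{k\ge1}k|\phi_k|^2,\qquad\cB=\sum_{n\ge1}R_n^2,\qquad R_1^2=\sum_{k\ge1}k^2|\phi_k|^2.
$$
\end{Lem}

\begin{proof}
Note that $D\ell=g-\bar g$ and $|D|\ell=g+\bar g$. By \eqref{eq:outer}, $\cA=\operatorname{Re}\int g|\phi|^2=\langle D\phi,\phi\rangle$ and $R_1=\|g\phi\|=\|D\phi\|$. This gives the first and third identities. For the second, write
$$
2\cB=\int m\,D^2(g+\bar g)+\frac12\int m\,|D|\big((g-\bar g)^2\big).
$$
Since $Dm=(g-\bar g)m$, integration by parts turns the first term into $-\int m\,(g-\bar g)(Dg+D\bar g)$. Since $g^2$ has only positive frequencies and $\bar g^2$ only negative ones, the second term equals $\int m\,\big(gDg-\bar gD\bar g-|D|(g\bar g)\big)$. Adding the two,
$$
2\cB=\int m\,\big(\bar gDg-gD\bar g-|D|(g\bar g)\big)=\int m\sum_{j,k\ge1}\big(j+k-|j-k|\big)g_j\bar g_k\,e_{j-k}.
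$$
Finally, $j+k-|j-k|$ is twice the number of $n\ge1$ with $n\le j$ and $n\le k$.
\end{proof}

For $h\in H^2$, let $[h]$ be the distance from $h$ to the complex line spanned by $\phi$. This is a seminorm, and Lagrange's identity gives
\begin{equation}\label{eq:Lagrange}
[h]^2=\|h\|^2-|\langle h,\phi\rangle|^2=\sum_{0\le i<j}|h_i\phi_j-h_j\phi_i|^2\ \ge\ \sum_{j\ge1}|h_0\phi_j-h_j\phi_0|^2.
\end{equation}
Put $p_n:=\|T^n\phi\|^2=\sum_{k\ge n}|\phi_k|^2$. As $\hat m_n=\langle T^n\phi,\phi\rangle$ and $(p_n)$ is non-increasing,
\begin{equation}\label{eq:defect}
p_n-|\hat m_n|^2=[T^n\phi]^2,\qquad\delta_n:=p_n-M_n\ge0.
\end{equation}
Lemma \ref{lem:squares} now takes the form
\begin{equation}\label{eq:D-expanded}
\cD(m)=\sum_{n\ge1}\big(\rho+(2n-1)\nu\big)(M_n+\delta_n)+\nu R_2^2+\nu\sum_{n\ge3}R_n^2.
\end{equation}
Discarding the $\delta_n$ and $R_n$ would lead to the thresholds $\nu N(\rho+\nu N)$. To reach $\lambda_c$, we use that $\delta_1$ and $R_2$ cannot both be small compared with the second mode. Define $\beta\in[\nu/2,\nu]$ by
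$$
\frac1\beta=\frac1\nu+\frac1{\rho+\nu},\qquad\text{so that}\qquad\lambda_c=\nu(\rho+3\nu+\beta),\qquad W_2=\nu(2\rho+4\nu+\beta),
$$
and let
$$
\cM:=\sum_{n\ge1}\big(\rho+(2n-1)\nu\big)M_n+\beta(M_2-M_3),\qquad \cR:=\sum_{n\ge3}R_n^2+\frac{\phi_0^2}9\sum_{k\ge3}k^2|\phi_k|^2.
$$

\begin{Prop}\label{prop:low}
We have $\cD(m)\ge\cM+\nu\cR$. Moreover, $\cR>0$ unless $m\equiv1$.
\end{Prop}

\begin{proof}
\emph{Step 1.} We show that
\begin{equation}\label{eq:step1}
(\rho+\nu)\delta_1+\nu R_2^2\ge\beta\phi_0^2\sum_{k\ge2}(k-1)^2|\phi_k|^2.
\end{equation}
Since $D\phi$ has no constant term,
$$
R_2=\|D\phi-g_1e_1\phi\|=\|TD\phi-g_1\phi\|\ge[TD\phi].
$$
If $M_1=|\hat m_1|^2$, let $y:=T\phi$, so that $[y]^2=\delta_1$. Otherwise $M_1=M_2\le p_2$, and we let $y:=\phi_1e_0$, so that $[y]^2\le|\phi_1|^2=p_1-p_2\le\delta_1$. In both cases $h:=TD\phi-y$ satisfies $h_0=0$ and $|h_{k-1}|\ge(k-1)|\phi_k|$ for $k\ge2$. By \eqref{eq:Lagrange}, the triangle inequality, and Cauchy--Schwarz,
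$$
\phi_0^2\|h\|^2\le[h]^2\le\big(\sqrt{\delta_1}+R_2\big)^2\le\frac1\beta\big((\rho+\nu)\delta_1+\nu R_2^2\big).
$$
This proves \eqref{eq:step1}.

\vspace{0.5em}
\emph{Step 2.} We show that
\begin{equation}\label{eq:step2}
M_2-M_3\le\phi_0^2\big(|\phi_2|^2+2p_3\big)+\delta_2+\delta_3.
\end{equation}
We may assume $M_2>M_3$. Then $M_2=|\hat m_2|^2$, so by \eqref{eq:defect} and \eqref{eq:Lagrange},
$$
\delta_2=[T^2\phi]^2\ge\sum_{j\ge1}|\phi_2\phi_j-\phi_{j+2}\phi_0|^2.
$$
It follows that $|\phi_2|^2p_1\le2\delta_2+2\phi_0^2p_3$. Since $\phi_0^2+p_1=1$,
$$
M_2-M_3=|\phi_2|^2-\delta_2+\delta_3=\phi_0^2|\phi_2|^2+|\phi_2|^2p_1-\delta_2+\delta_3,
$$
and \eqref{eq:step2} follows.

\vspace{0.5em}
\emph{Step 3.} Combining \eqref{eq:step1} and \eqref{eq:step2},
$$
(\rho+\nu)\delta_1+\beta(\delta_2+\delta_3)+\nu R_2^2\ge\beta(M_2-M_3)+\beta\phi_0^2\sum_{k\ge3}\big((k-1)^2-2\big)|\phi_k|^2.
$$
We insert this into \eqref{eq:D-expanded} and use $\nu/2\le\beta\le\nu$ and $(k-1)^2-2\ge2k^2/9$ for $k\ge3$. The result is $\cD(m)\ge\cM+\nu\cR$.

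If $\cR=0$, then $g$ and $\phi$ are polynomials in $e^{ix}$. As $g$ has no constant term, comparing degrees in $D\phi=g\phi$ gives $g=0$. Hence $m\equiv1$.
\end{proof}

The cubic term in \eqref{eq:W} comes from the following cruder estimate, proved in Appendix \ref{app:coarse}.

\begin{Lem}\label{lem:coarse}
We have $\sum_{n\ge1}n^2M_n\le36\,\cB$.
\end{Lem}

\begin{Prop}\label{prop:key}
There is a universal $\eps_0\in(0,1/2]$ such that, with $W_N$ as in \eqref{eq:W}, every smooth positive probability density $m\not\equiv1$ on $\T$ satisfies
$$
\nu\,\cD(m)>\sum_{N\ge1}W_N\,(M_N-M_{N+1}).
$$
\end{Prop}

\begin{proof}
Let $\Sigma:=\sum_{n\ge3}n^2M_n$. Summation by parts shows that the right side is at most $\nu(\cM+3\eps_0\nu\Sigma)$. By Proposition \ref{prop:low}, $\cD(m)-\cM>0$. It therefore suffices to find a universal $c>0$ with
\begin{equation}\label{eq:goal}
\cD(m)-\cM\ge c\,\nu\,\Sigma,
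\end{equation}
and to take $\eps_0:=\min\{c/6,1/2\}$. Set $K:=288$ and $B_0:=4(K^2+1)$.

\vspace{0.5em}
\emph{Case 1: $\cB\ge B_0$.} We have $\sum_nM_n\le\sum_np_n=\cA$. Splitting the remaining sum in $\cM$ at $n=K$ and using Lemma \ref{lem:coarse},
$$
\cM\le\rho\cA+\nu\Big(K^2+1+\frac2K\sum_{n>K}n^2M_n\Big)\le\rho\cA+\frac\nu2\cB.
$$
Thus $\cD(m)-\cM\ge\nu\cB/2\ge\nu\Sigma/72$.

\vspace{0.5em}
\emph{Case 2: $\cB<B_0$.} Here $C$ denotes universal constants. The triangle inequality in $L^2(m)$ gives $|g_j|\le R_j+R_{j+1}$, so $\sum_j|g_j|^2\le4B_0$. Hence $\|\ell-\hat\ell_0\|_\infty\le2\sum_j|g_j|/j\le C$. Since $\ell$ vanishes somewhere, $\phi_0^2=e^{\hat\ell_0}\ge1/C$.

Let $n\ge3$ and $k\ge2n$. Take the $k$-th Fourier coefficient of $Dm=(g-\bar g)m$ and split $g$ at frequency $n$. By Cauchy--Schwarz,
$$
k|\hat m_k|\le2R_n+\sum_{j<n}|g_j|\big(|\hat m_{k-j}|+|\hat m_{k+j}|\big)\le2R_n+4\sqrt{B_0\,nM_n}.
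$$
Therefore $n^2M_{2n}\le2R_n^2+8B_0\,np_n$. Since $(M_n)$ is non-increasing,
$$
\Sigma\le50M_3+10\sum_{n\ge3}n^2M_{2n}\le C\sum_{n\ge3}\big(R_n^2+np_n\big)\le C\Big(\sum_{n\ge3}R_n^2+\sum_{k\ge3}k^2|\phi_k|^2\Big)\le C\cR.
$$
Now \eqref{eq:goal} follows from Proposition \ref{prop:low}.
\end{proof}

\section{Uniqueness and non-uniqueness of stationary equilibria}\label{sec:uniqueness}

\subsection{Poisson flow criterion}

We follow the test flow principle of \cite[Theorem 1.2]{Hofer}, with the Poisson flow in one coordinate. For a smooth positive density $m$ on $\T^d$, set
$$
G_j:=-\partial_j^2\log m-\frac12(\partial_j\log m)^2,\qquad I_j(m):=\int\frac{(\partial_jm)^2}m.
$$
For any other smooth positive density $\tilde m$, integration by parts gives
\begin{equation}\label{eq:tangent}
\int G_j\tilde m=\int\Big(\partial_j\log m\ \partial_j\log\tilde m-\frac12(\partial_j\log m)^2\Big)\tilde m\le\frac12I_j(\tilde m),\qquad\text{with equality if }\tilde m=m.
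\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $m\not\equiv1$ is a stationary equilibrium, and let $i$ be the largest index such that $m$ depends on $x_i$. Then $\hat m_k=0$ unless $k_{i+1}=\dots=k_d=0$. For $k\ne0$, the $k$-th Fourier coefficient of $f(\cdot,m)$ is $c_k\hat m_k$. Integrating \eqref{eq:EL} against $\frac12|D_i|m$ thus yields
\begin{equation}\label{eq:tested}
\frac12\int\Big(\rho\nu\log m+\nu^2\sum_{j=1}^dG_j\Big)|D_i|m=-\sum_{k\in Z_i}k_ic_k|\hat m_k|^2.
\end{equation}
The density $e^{-t|D_i|}m$ is an average of translates of $m$, and $I_j$ is convex and translation invariant. By \eqref{eq:tangent}, $\int G_j\,(m-e^{-t|D_i|}m)\ge0$. Dividing by $t$ and letting $t\downarrow0$ gives $\int G_j|D_i|m\ge0$. We use this to drop the terms with $j\ne i$.

Let $y$ collect the coordinates other than $x_i$. Write $m(x)=w(y)\,m^y(x_i)$, where $w$ is the marginal density of $y$ and $m^y$ is a probability density on $\T$. (If $d=1$, there is no $y$ and $w=1$.) The left side of \eqref{eq:tested} is then at least $\nu\int\cD(m^y)\,w(y)$. For $k\in Z_i$, Jensen's inequality gives $|\hat m_k|^2\le\int M_{k_i}(m^y)\,w(y)$. With $b_n:=n\sum_{k\in Z_i,\,k_i=n}(c_k)_-$, we obtain
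\begin{equation}\label{eq:sliced}
\int\nu\,\cD(m^y)\,w(y)\le\int\sum_{n\ge1}b_nM_n(m^y)\,w(y),
\end{equation}
and the left side is finite. By \eqref{eq:criterion}, $b_1+\dots+b_N\le W_N$. Hence, for each $y$, Proposition \ref{prop:key} gives
$$
\sum_{n\ge1}b_nM_n(m^y)=\sum_{N\ge1}(b_1+\dots+b_N)\big(M_N(m^y)-M_{N+1}(m^y)\big)\le\nu\,\cD(m^y).
$$
The inequality is strict on the non-empty open set of $y$ with $m^y\not\equiv1$. This contradicts \eqref{eq:sliced}, so $\U$ is the only stationary equilibrium. Convergence follows from \cite[Theorem 1.1]{Hofer}.
\end{proof}

\subsection{Examples beyond the thresholds}

The examples are minimizers of the free energy. The following lemma is proved in Appendix \ref{app:minimizer}.

\begin{Lem}\label{lem:minimizer}
Let $d=1$. If $\Phi(m)<0$ for some smooth positive probability density $m$, then a non-uniform stationary equilibrium exists.
\end{Lem}

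To couple the first two modes, we use the densities
$$
m_{t,b}(x):=1+2t\cos x+2bt^2\cos2x,\qquad b\in\R,\quad|t|\text{ small}.
$$

\begin{Lem}\label{lem:expansion}
Let $d=1$ and $b_*:=(\rho+2\nu)/(\rho+3\nu)$. As $t\to0$, locally uniformly in $b$,
\begin{align}
\frac12I(m_{t,b})&=t^2+(4b^2-3b+1)\,t^4+O(t^5),\label{eq:I-expansion}\\
\Phi(m_{t,b})&=\Big(\frac{\kappa_c}2+c_1\Big)t^2+\Big[Q(b)+\Big(\frac{\lambda_c}2+c_2\Big)b^2\Big]t^4+O(t^5),\label{eq:Phi-expansion}
\end{align}
where $Q(b):=\frac12\nu(\rho+2\nu)(1-b/b_*)^2$.
\end{Lem}

\begin{proof}
Let $h:=m_{t,b}-1$. Up to errors $O(t^5)$,
\begin{align*}
\int h^2&=2t^2+2b^2t^4,&\int h^3&=6bt^4,&\int h^4&=6t^4,\\
\int(h')^2&=2t^2+8b^2t^4,&\int h(h')^2&=6bt^4,&\int h^2(h')^2&=2t^4.
\end{align*}
Expanding $1/(1+h)$ gives \eqref{eq:I-expansion}. Similarly,
$$
\Ent(m_{t,b})=\int\Big(\frac{h^2}2-\frac{h^3}6+\frac{h^4}{12}\Big)+O(t^5)=t^2+\Big(b^2-b+\frac12\Big)t^4+O(t^5).
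$$
The interaction term in \eqref{eq:Phi} equals $c_1t^2+c_2b^2t^4$. To conclude, complete the square:
\begin{equation*}
\nu\Big((\rho+4\nu)b^2-(\rho+3\nu)b+\frac{\rho+2\nu}2\Big)=Q(b)+\frac{\lambda_c}2b^2.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
A kernel and a stationary equilibrium on $\T$ can be regarded as functions of $x_1$ on $\T^d$. This preserves \eqref{eq:EL} and the numbers $S_N$, so we may assume $d=1$.

\vspace{0.5em}
\emph{Proof of (i).} Suppose $a:=W_N'/N>\nu(\rho+\nu N^2)$. The kernel $\psi=-a\cos(Nx)$ satisfies $S_n(\psi)\le W_n'$ for all $n$. For small $t\ne0$,
$$
\Phi\big(1+2t\cos(Nx)\big)=\big(\nu(\rho+\nu N^2)-a\big)t^2+O(t^3)<0.
$$
By Lemma \ref{lem:minimizer}, $(W_n')$ is not sufficient. The remaining claims follow because $W_N\ge\eps_0\nu N(\rho+\nu N^2)$ and $W_N\ge\rho\nu N$ for all $N\geq1$.

\vspace{0.5em}
\emph{Proof of (ii).} Suppose $W_1'=W_1$ and $W_2'>W_2$. Take $c_1=-\kappa_c/2$, $c_2=-(W_2'-W_1)/2$, and $c_k=0$ for $k\ge3$. Then $S_n(\psi)\le W_n'$ for all $n$, and $c_2<-\lambda_c/2$. By \eqref{eq:Phi-expansion}, $\Phi(m_{t,b_*})<0$ for small $t\ne0$, and Lemma \ref{lem:minimizer} applies again.

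\vspace{0.5em}
\emph{Proof of (iii).} Let $m=\sum_kr^{|k|}e_k$ be the Poisson kernel with $r^2=N/(N+1)$. From
$$
\log m=\log(1-r^2)+\sum_{k\ne0}\frac{r^{|k|}}{|k|}e_k
$$
and Parseval's identity, $\Ent(m)=\log(N+1)$ and $I(m)=2N(N+1)$. Also, $r^{2k}\ge1/e$ for $k\le N$. Put $\theta:=\rho/\nu$. Since all $c_k$ with $k\neq0$ are non-positive,
$$
\Phi(m)\le\nu^2\big(\theta\log(N+1)+N(N+1)\big)-\frac{S_N(\psi)}{eN}.
$$
The inequality $\log z\le z$ with $z=(N+1)/(2+\theta)$ gives $\theta\log(N+1)\le\theta\log(2+\theta)+N+1$. Hence the first term is at most
$$
6\log(2+\theta)\,\nu^2(\theta+N^2)\le\frac{6\log(2+\theta)}{\eps_0N}\,W_N.
$$
With $C_0:=6e/\eps_0$ we get $\Phi(m)<0$, and Lemma \ref{lem:minimizer} completes the proof.
\end{proof}

\subsection{Other test flows}

The same densities show that the choice of flow was forced. Consider a linear flow $(P_s)_{s\ge0}$ on $\T$ which preserves mass and multiplies $\hat m_{\pm k}$ by $e^{-\sigma_ks}$, with $\sigma_k\in\R$. The flow generated by $-|D|^\alpha$, $\alpha>0$, has $\sigma_2=2\sigma_1$ only if $\alpha=1$.

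\begin{Prop}\label{prop:flows}
Let $\psi$ be the kernel of Corollary \ref{cor:two}, so that $c_1=-\kappa/2$ and $c_2=-\lambda/2$.
\begin{enumerate}[(i)]
\item If $\lambda>\frac7{16}\kappa_c$, then \eqref{eq:heat} fails for all $\kappa$ sufficiently close to $\kappa_c$.
\item If $\sigma_2\ne2\sigma_1$, then for all $(\kappa,\lambda)$ sufficiently close to $(\kappa_c,\lambda_c)$ there is a smooth positive density $m\not\equiv1$ with $\frac{\dd}{\dd s}\big|_{s=0}\Phi(P_sm)=0$. Thus this flow alone does not rule out non-uniform equilibria there.
\end{enumerate}
\end{Prop}

\begin{proof}
(i) By \eqref{eq:I-expansion}, the quotient in \eqref{eq:heat} at $m_{t,2/3}$ equals
$$
\frac12\cdot\frac{\kappa+\frac{16}9\lambda t^2}{1+\frac79t^2+O(t^3)}.
$$
For $\kappa=\kappa_c$ and a fixed small $t\neq0$, it exceeds $\kappa_c/2$. This remains true for nearby $\kappa$.

(ii) The flow sends $m_{t,b}$ to the density with parameters $(e^{-\sigma_1s}t,\,e^{(2\sigma_1-\sigma_2)s}b)$. Since $\Phi(m_{t,b})$ is analytic in $(t,b)$, we may differentiate \eqref{eq:Phi-expansion}. At $(\kappa_c,\lambda_c)$,
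$$
\frac{\dd}{\dd s}\Big|_{s=0}\Phi(P_sm_{t,b})=\big((2\sigma_1-\sigma_2)\,b\,Q'(b)-4\sigma_1Q(b)\big)t^4+O(t^5).
$$
The coefficient of $t^4$ has a simple zero at $b_*$. So for a fixed small $t\ne0$, the derivative takes both signs as $b$ varies near $b_*$. This persists for nearby $(\kappa,\lambda)$, and the intermediate value theorem gives the claim.
\end{proof}

\section{Application to the Kuramoto MFG and related models}\label{sec:applications}

\begin{proof}[Proof of Corollary \ref{cor:two}]
If $\kappa\le\kappa_c$ and $\lambda\le\lambda_c$, then $S_1(\psi)\le W_1$ and $S_N(\psi)\le W_2\le W_N$ for $N\ge2$, so Theorem \ref{thm:main} applies. If $\kappa>\kappa_c$, then $\Phi$ takes negative values by \eqref{eq:Phi-expansion}, and Lemma \ref{lem:minimizer} gives a non-uniform stationary equilibrium. This proves (i).

If $\lambda>\lambda_c$, fix $t\ne0$ such that $\Phi(m_{t,b_*})<0$ at $\kappa=\kappa_c$. This value is a continuous, decreasing function of $\kappa$. It is therefore negative for all $\kappa>\kappa_0$, for some $\kappa_0<\kappa_c$, and (ii) follows from Lemma \ref{lem:minimizer}.
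\end{proof}

The criterion also gives exact answers for kernels with infinitely many modes.

\begin{Cor}
Let $d=1$, $\rho,\nu>0$, and let $\psi$ be smooth and even.
\begin{enumerate}[(i)]
\item Suppose $S_N(\psi)\le N(c_1)_-$ for all $N$. Then $\U$ is the only stationary equilibrium if and only if $(c_1)_-\le\kappa_c/2$.
\item If $\int_0^{2\pi}|\psi'(x)|\,\dd x\le\pi\kappa_c/2$, then $\U$ is the only stationary equilibrium. The constant $\pi\kappa_c/2$ cannot be increased.
\end{enumerate}
\end{Cor}

\begin{proof}
We have $W_N\ge N\kappa_c/2$, and integration by parts gives $\pi k|c_k|\le\int_0^{2\pi}|\psi'|\,\dd x$. Both uniqueness claims thus follow from Theorem \ref{thm:main}. Conversely, uniqueness fails whenever $(c_1)_->\kappa_c/2$, by \eqref{eq:Phi-expansion} and Lemma \ref{lem:minimizer}. Even mollifications of $-a\operatorname{sign}(\cos x)$, $a>0$, have total variation at most $4a$, while $(c_1)_-$ tends to $4a/\pi$. This shows that the constant in (ii) is optimal.
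\end{proof}

Finally, we apply the entropy part of the argument to the McKean--Vlasov equation $\partial_tm=\nu m''+(m\,f'(\cdot,m))'$ on $\T$. Its stationary solutions are the positive densities with
\begin{equation}\label{eq:Gibbs}
\nu\log m+f(\cdot,m)=\text{constant}.
\end{equation}

\begin{Prop}\label{prop:MV}
Let $\psi$ be an even Lipschitz function on $\T$ with $S_N(\psi)\le\nu N$ for all $N$. Then $m\equiv1$ is the only probability density solving \eqref{eq:Gibbs}.
\end{Prop}

\begin{proof}
Convolution with $\psi$ gains one derivative, so solutions are smooth. Integrate \eqref{eq:Gibbs} against $\frac12|D|m$. By \eqref{eq:defect} and Lemma \ref{lem:squares},
$$
\nu\cA\le\sum_{k\ge1}k(c_k)_-|\hat m_k|^2\le\sum_{k\ge1}k(c_k)_-\,p_k=\sum_{N\ge1}S_N(\psi)|\phi_N|^2\le\nu\cA.
$$
Equality must hold throughout. Since $\sum_kk^2c_k^2<\infty$, we have $S_N(\psi)=O(\sqrt N)$, so equality in the last step forces $\phi$ to be a polynomial. Equality in the second step gives $T^k\phi=\hat m_k\phi$ whenever $c_k<0$. Comparing degrees, $\hat m_k=0$ for these $k$. Hence $\cA=0$ and $m\equiv1$.
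\end{proof}

For example, Onsager's kernel $\psi(x)=\gamma|\sin x|$, $\gamma>0$, has $c_{2j}=-4\gamma/(\pi(4j^2-1))$ for $j\geq1$ and no odd modes. Thus $S_N(\psi)\le4\gamma N/(3\pi)$, and there is no non-uniform stationary solution for $\gamma\le3\pi\nu/4$. This is the entire range up to the linear stability threshold, in which \cite{MR} shows that $\U$ is the only minimizer.

\appendix

\section{Proof of Lemma \ref{lem:coarse}}\label{app:coarse}

Let $m^s:=e^{s\Delta}m$. From $|k|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-sk^2})s^{-3/2}\,\dd s$ and \eqref{eq:tangent} with $d=1$,
\begin{equation}\label{eq:subordination}
\cB=\frac1{4\sqrt\pi}\int_0^\infty\Big(\int G_1\,(m-m^s)\Big)\frac{\dd s}{s^{3/2}}\ge\frac1{8\sqrt\pi}\int_0^\infty\big(I(m)-I(m^s)\big)\frac{\dd s}{s^{3/2}}.
\end{equation}
Put $v:=\sqrt{m^s}$. The classical formula for the derivative of the Fisher information, followed by the integration by parts in \cite[Appendix B]{Hofer}, gives
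$$
-\frac{\dd}{\dd s}I(m^s)=2\int\big((\log m^s)''\big)^2m^s=8\int(v'')^2+\frac83\int\frac{(v')^4}{v^2}\ge8\|v''\|^2.
$$
Since $\|v\|=1$ and $\|v'\|^2\le\|v''\|$, we have for every $k\ge1$
$$
k^2e^{-k^2s}|\hat m_k|\le\int|(v^2)''|\le2\|v''\|+2\|v'\|^2\le4\|v''\|.
$$
Integrating in time,
$$
I(m)-I(m^s)\ge\frac14k^2|\hat m_k|^2\big(1-e^{-2k^2s}\big).
$$
If $\tau:=s^{-1/2}\in(n-1,n]$, maximizing over $k\ge n$ shows that $I(m)-I(m^s)\ge n^2M_n/5$. The change of variables from $s$ to $\tau$ turns $s^{-3/2}\dd s$ into $2\,\dd\tau$. Hence \eqref{eq:subordination} yields $\sum_nn^2M_n\le20\sqrt\pi\,\cB\le36\,\cB$. \qed

\section{Proof of Lemma \ref{lem:minimizer}}\label{app:minimizer}

For real $v\in H^1(\T)$ with $\|v\|=1$, consider
$$
J(v):=2\nu^2\|v'\|^2+\rho\nu\int v^2\log v^2+\iint\big(\psi(x-y)-c_0\big)\,v(x)^2v(y)^2,
$$
so that $J(\sqrt m)=\Phi(m)$. The last two terms are bounded below and continuous under uniform convergence. As $H^1(\T)$ embeds compactly into $C(\T)$, a minimizer $v$ exists. Replacing it by $|v|$, we may assume $v\ge0$. By hypothesis $J(v)<0$, so $v\not\equiv1$.

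The function $z\mapsto z^2\log z^2$ is $C^1$. Therefore $v\in C^2$ and, for some $\omega\in\R$,
\begin{equation}\label{eq:v}
-2\nu^2v''+\rho\nu\,v\log v^2+f(\cdot,v^2)\,v=\omega v.
\end{equation}
Suppose $v(x_0)=0$. Then $v'(x_0)=0$, so the Lipschitz function $z:=(v^2+(v')^2)^{1/2}$ vanishes at $x_0$. Since $t\mapsto t(1+|\log t|)$ is increasing, \eqref{eq:v} gives $|z'|\le Cz(1+|\log z|)$ almost everywhere, for some $C<\infty$. Osgood's lemma forces $z\equiv0$, which contradicts $\|v\|=1$. Hence $v>0$. Dividing \eqref{eq:v} by $v$ gives \eqref{eq:EL} for the density $v^2$, which is thus a non-uniform stationary equilibrium. \qed

\end{document}
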